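\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Wireless Feedback Control with Variable-Length, Finite-Payload Packets:
Exact Stability Condition and the Gain of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study wireless networked control systems in which the length and the payload
of each packet are chosen adaptively from a menu of formats. For one plant, a
static channel and unquantized packets, Huang \emph{et al.} found the exact
stability condition, and it can always be met by one fixed length. We give the
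exact mean-square stability condition when payloads may be finite and several
vector plants share a finite-state fading channel. The plants are linear,
stabilizable and fully measured, with nondegenerate Gaussian noise.
Acknowledgments and channel states are announced after each packet, and
necessity assumes that every channel state recurs. For one plant with $n$
unstable modes on a static channel, the condition is one inequality for each
\emph{real} dimension $s\in[1,n]$, and for $n\ge2$ no fixed finite set of
dimensions suffices. In this setting, adaptation increases the tolerable growth
exponents over the best fixed format by a factor of at most $(1+\sqrt n)/2$.
This factor is sharp, and even a second-order plant can require arbitrarily many
packet lengths.
\end{abstract}

\section{Introduction}
Control applications of the Industrial Internet of Things close their feedback
loops over radio links. In such a wireless networked control system (WNCS), a
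packet takes time, may be lost, and carries finitely many bits. These three
limitations trade off against each other~\cite{Polyanskiy}. Huang \emph{et
al.}~\cite{Huang} proposed to choose a length for every packet. They considered
one plant with system matrix $\mathbf A$, a static channel with error
probability $g(l)$ at length $l$, and no quantization error. Their main theorem
states that a stabilizing policy based on the age of information exists iff
\begin{equation}\label{old}
\min_{l}\, g(l)\rho^{2l}(\mathbf A)<1,
\end{equation}
where $\rho(\cdot)$ is the spectral radius. The same inequality without the
minimum governs a fixed length. In that model, therefore, adaptation can lower
the cost, but it stabilizes no plant that the best fixed length cannot.

Later work added fading or quantization while keeping the length fixed.
In~\cite{LiuMarkov}, the exact condition for remote estimation over a Markov
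channel was found. In~\cite{LiuMulti}, it was extended to several processes
sharing several channels, with unquantized unit-length packets and link
statistics common to all processes. In~\cite{LiuRate}, the exact condition was
given for a scalar plant with a fixed blocklength and a finite payload.

Finite payloads are also the subject of data-rate theorems~\cite{NairEvans}.
In~\cite{Minero,YouXie,MineroMarkov}, the rate is a random process that the
transmitter does not control. The conditions there are exact for scalar plants
and in general leave a gap for vector plants. In~\cite{Xu}, an optimal
allocation among the modes was found for second-order plants on a given lossy
Gaussian channel. In~\cite{SahaiVector}, vector stabilization under bounded
noise was reduced to an anytime rate region, which is not evaluated in general.
To our knowledge, no exact explicit condition is available for vector plants
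when the transmitter selects the length, payload and reliability of each packet.

This paper supplies such a condition. Its contributions are as follows.

1) For several fully measured linear Gaussian plants on a finite-state channel
with public acknowledgments and channel states, we prove a necessary and
sufficient stability condition (Theorem~\ref{main}). Necessity assumes
recurrence of the channel states. The menu may be infinite, the links may differ
between plants, and the boundary case is included.

2) We specialize the condition to one plant on a static channel
(Corollary~\ref{static}) and to unquantized packets (Corollary~\ref{ideal}).
The first case involves volume growth in non-integer dimensions. The second
contains~\eqref{old} and shows that, on a static channel, any number of loops
that are stabilizable separately can share the channel by time division.

3) For one plant with $n$ unstable modes on a static channel, we show that the
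largest possible gain of adaptation over the best fixed format is exactly
$(1+\sqrt n)/2$ (Theorem~\ref{gain}). For $n\ge2$, neither the number of lengths
needed nor the number of dimensions to be tested can be bounded in terms of $n$.

Several of our tools are borrowed. The entropy-power method for necessity is
from~\cite{NairEvans,Minero}. Representing the modes by queued bit streams is
from~\cite{SahaiVector}, and Lemma~\ref{code} is a variant of the checkpoint
code of~\cite{SahaiSource}. Our scheduler uses exponential queue weights, as
in~\cite{Shakkottai,Stolyar,Gopalan}. The optimization over channel states is a
risk-sensitive decision problem~\cite{Howard}, and the interpolation between
integer dimensions is that of the singular value function~\cite{Falconer}.

\section{System Model}\label{model}
There are $N$ plants. For $t\ge0$, plant $j$ obeys
\begin{equation}\label{plant}
\mathbf x^j_{t+1}=\mathbf A_j\mathbf x^j_t+\mathbf B_j\mathbf u^j_t+\mathbf w^j_t,
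\qquad \mathbf x^j_0=\mathbf w^j_{-1},
\end{equation}
where $(\mathbf A_j,\mathbf B_j)$ is stabilizable. The disturbances
$\mathbf w^j_t$, $t\ge-1$, are independent zero-mean Gaussian vectors with
covariances $\mathbf R_j\succ0$. Logarithms are to base $2$, $|\cdot|$ is the
Euclidean norm, and $C$ denotes a finite constant that may change between lines.

We call an eigenvalue unstable if its modulus is at least $1$. Let
$\mathbf A_j$ have $n_j\ge1$ of them, counted with multiplicity and ordered as
$|\lambda_{j,1}|\ge\dots\ge|\lambda_{j,n_j}|\ge1$. The \emph{growth function}
$\Lambda_j$ on $[0,n_j]$ is defined at integers by
\begin{equation}
\Lambda_j(d)=\sum_{i=1}^{d}\log|\lambda_{j,i}|
\end{equation}
and elsewhere by linear interpolation. It is concave and nondecreasing.

\subsection{Controller-Side Operation}
Packets are built from a finite or countable \emph{menu} $\mathbb A$. A format
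$a\in\mathbb A$ has a length of $l_a\ge1$ slots and a payload of
$b_{a,j}\in\{0,1,\dots,\infty\}$ bits for each plant $j$. An infinite payload
stands for a real vector sent without quantization. A format may serve one
plant, as in time division, or several, as in frequency division.

Packet $k\ge0$ has format $a_k$ and occupies slots $\tau_k,\dots,\tau_{k+1}-1$,
where $\tau_0=0$ and $\tau_{k+1}=\tau_k+l_{a_k}$. The channel state known at its
start is $h_k$, which lies in a finite set $\mathbb H$. Let $\gamma_{k,j}=1$ if
the payload for plant $j$ is delivered, and $\gamma_{k,j}=0$ otherwise. A lost
payload reveals nothing. The outcome $(\boldsymbol\gamma_k,h_{k+1})$ is drawn
from a given law $P_{a_k}(\cdot\,|h_k)$, independently of everything else, and
is announced to all terminals. The channel is \emph{static} if $|\mathbb H|=1$.

Let $\F_k$ be generated by a shared random seed independent of the disturbances,
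by $h_0$, and by the formats, outcomes and delivered payloads of packets
$0,\dots,k-1$. The format $a_k$ may be any function of $\F_k$. Thus it may depend
on the plant states through information already delivered, but it is not a free
side channel. Controller $j$ forms its payload as any function of $\F_k$ and
$\mathbf x^j_0,\dots,\mathbf x^j_{\tau_k}$, with at most $2^{b_{a_k,j}}$ values.

\begin{assumption}\label{rec}\normalfont
Under every policy, the sequence $(h_k)$ almost surely visits each channel state
infinitely often.
\end{assumption}

This is automatic for a static channel. Suppose instead that the fading is a
Markov chain with transition matrix $\mathbf M$, and $h_k$ is its state in the
slot before packet $k$. Then the assumption holds if $\mathbf M^l$ has positive
entries for the shortest length $l$ in the menu. It also holds if all lengths
are $1$ and $\mathbf M$ is irreducible.

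\subsection{Actuator-Side Operation}
As in~\cite{Huang}, a packet can be used in its last slot. The input
$\mathbf u^j_t$ may be any function of $\F_k$, where $k$ is the last index with
$\tau_k\le t+1$. This includes the zero-input actuator of~\cite{Huang} and also
actuators that run an estimator. Our stabilizing policy uses the latter.

The input-free state
\begin{equation}\label{xi}
\boldsymbol\xi^j_t=\mathbf x^j_t-\sum_{t'=0}^{t-1}
\mathbf A_j^{t-1-t'}\mathbf B_j\mathbf u^j_{t'}
\end{equation}
depends only on the disturbances of plant $j$. For $\tau_k\le t<\tau_{k+1}$, the
difference $\mathbf x^j_t-\boldsymbol\xi^j_t$ is determined by $\F_k$.

\section{Control with Variable-Length Packets}
\subsection{Problem Formulation}
A \emph{policy} specifies the formats, payloads and inputs. Given weights
$\mathbf Q_j\succ0$, its cost is
\begin{equation}
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\sum_{j=1}^N
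\E\big[(\mathbf x^j_t)^\top\mathbf Q_j\mathbf x^j_t\big].
\end{equation}
The WNCS is \emph{stabilizable} if some policy has $J<\infty$.

\subsection{Queueing Solution}\label{queue}
With finite payloads, one delivery does not reset the uncertainty, so the age of
information is no longer an adequate state. We replace it by a vector of
backlogs.

Put each $\mathbf A_j$ in real block-diagonal form, with one block for each
unstable modulus, in decreasing order, and a final block for the stable
eigenvalues. Number the unstable blocks of all plants by $i=1,\dots,I$, and let
$\mathbb I_j$ contain those of plant $j$. Block $i$ has dimension $d_i$ and
eigenvalue modulus $2^{\alpha_i}$, with $\alpha_i\ge0$. The component of
\eqref{xi} in each block is encoded as follows.

\begin{lemma}[Stream code]\label{code}\normalfont
Let $\mathbf y_{t+1}=\mathbf F\mathbf y_t+\mathbf w_t$ in $\mathbb R^d$, where
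$\mathbf y_0,\mathbf w_0,\mathbf w_1,\dots$ are i.i.d.\ Gaussian and
$\rho(\mathbf F)=2^\alpha\ge1$. For every $r>\alpha$ there is a binary stream
whose first $\lfloor drt\rfloor$ bits are determined by
$\mathbf y_0,\dots,\mathbf y_t$, with the following property. For all $t$ and
all integers $0\le\nu\le drt$, its first $\nu$ bits yield an estimate with
\begin{equation}\label{codebound}
\E|\mathbf y_t-\hat{\mathbf y}_t|^2\le C\,2^{2(drt-\nu)/d}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\alpha'\in(\alpha,r)$ and $\epsilon>0$ with
$\delta=dr-(d+\epsilon)\alpha'>0$. Then $\|\mathbf F^i\|\le C2^{\alpha'i}$. Since
$\sum_{\mathbf z\in\mathbb Z^d}(1+|\mathbf z|)^{-d-\epsilon}<\infty$, Kraft's
inequality gives a prefix code for $\mathbb Z^d$ with lengths at most
$(d+\epsilon)\log(1+|\mathbf z|)+c$, for a constant $c$.

Let $S$ be a positive integer and $\boldsymbol\zeta_0=\mathbf0$. For $m\ge1$, let
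$\mathbf z_m$ be a point of $\mathbb Z^d$ nearest to
$\mathbf y_{mS}-\mathbf F^S\boldsymbol\zeta_{m-1}$, let $\ell_m$ be its codeword
length, and set
$\boldsymbol\zeta_m=\mathbf F^S\boldsymbol\zeta_{m-1}+\mathbf z_m$. Then
$|\mathbf y_{mS}-\boldsymbol\zeta_m|\le\sqrt d/2$ for $m\ge1$. Hence
$1+|\mathbf z_m|\le2^{\alpha'S}\Gamma_m$, where
\[
\Gamma_m=C\Big(1+|\mathbf y_0|1_{\{m=1\}}
+\sum_{i=0}^{S-1}2^{-\alpha'(S-i)}|\mathbf w_{mS-1-i}|\Big).
\]
The $\Gamma_m$ are independent. By Minkowski's inequality, each of their moments
is bounded uniformly in $m$ and $S$. Moreover,
\[
\ell_m-drS\le X_m\triangleq c-\delta S+(d+\epsilon)\log\Gamma_m .
\]
Fix $S$ so large that $\E\,2^{6X_m}\le1/2$ for all $m$.

Set $e_0=0$ and $e_m=\max\{e_{m-1},\lceil drmS\rceil\}+\ell_m$. Write codeword
$m$ in the $\ell_m$ positions ending at $e_m$, and put zeros in unused
positions. Codeword $m$ starts after position $drmS$, so the stream is causal as
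required. It can be parsed from left to right. Unrolling the recursion gives
\[
e_m-drmS\le1+drS+\max_{1\le m'\le m}\sum_{i=m'}^mX_i .
\]
Bounding the maximum of the exponentials by their sum, we obtain
$\sup_m\E\,2^{6(e_m-drmS)}<\infty$.

Given $\nu$ bits, let $m^*=\max\{m:e_m\le\nu\}$ and
$\hat{\mathbf y}_t=\mathbf F^{t-m^*S}\boldsymbol\zeta_{m^*}$. The event $m^*=m$
requires $\Delta_m\triangleq\nu-drmS\ge0$ and $e_{m+1}>\nu$. By Markov's
inequality its probability is at most $C2^{-6\Delta_m}$. When $\Delta_m\ge0$ we
have $mS\le t$ and
\begin{align*}
\big(\E|\mathbf y_t-\mathbf F^{t-mS}\boldsymbol\zeta_m|^4\big)^{1/2}
&\le C2^{2r(t-mS)}\\
&\le C2^{2(drt-\nu)/d}\,2^{2\Delta_m}.
\end{align*}
By the Cauchy--Schwarz inequality, the mean-square error is at most
$C2^{2(drt-\nu)/d}\sum_{m:\Delta_m\ge0}2^{-\Delta_m}$. The last sum is bounded by
a geometric series.
\end{proof}

Encode block $i$ with a parameter $r_i>\alpha_i$. Let $\nu_i(t)$ count the bits
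of its stream delivered by packets with $\tau_{k+1}\le t$, and define the
\emph{backlog}
\[
q_i(t)=d_ir_it-\nu_i(t).
\]
Bits are sent in order, and lost bits stay in the queue. Packet $k$ can take up
to $\lfloor q_i(\tau_k)\rfloor$ bits from stream $i$, so $q_i(t)\ge0$.

\begin{lemma}[Reduction to queues]\label{reduce}\normalfont
Suppose the formats and the numbers of bits taken from the streams depend only
on $h_0$ and past channel outcomes. If $\sup_t\E\,2^{2q_i(t)/d_i}<\infty$ for all
$i$, then the actuators can achieve $\sup_t\E|\mathbf x^j_t|^2<\infty$ for all
$j$.
\end{lemma}
\begin{proof}
The backlogs are independent of the disturbances. Conditioning on them and using
\eqref{codebound}, actuator $j$ estimates the unstable components of
$\boldsymbol\xi^j_t$ with bounded mean-square error. It estimates the stable
component by zero, also with bounded error. Adding the known sum in \eqref{xi}
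gives an estimate $\hat{\mathbf x}^j_t$ with the same error. Choose $\mathbf K_j$
with $\rho(\mathbf A_j+\mathbf B_j\mathbf K_j)<1$ and apply
$\mathbf u^j_t=\mathbf K_j\hat{\mathbf x}^j_t$. Then
\[
\mathbf x^j_{t+1}=(\mathbf A_j+\mathbf B_j\mathbf K_j)\mathbf x^j_t
+\mathbf B_j\mathbf K_j(\hat{\mathbf x}^j_t-\mathbf x^j_t)+\mathbf w^j_t,
\]
and Minkowski's inequality proves the claim.
\end{proof}

\subsection{Practical Implementation Issues}
Every terminal can compute the backlogs from the announced outcomes. Hence no
header is needed for the packet length or the stream index. Each controller can
also reproduce the inputs of its actuator, and so compute \eqref{xi}. The scheme
does rely on error-free announcements and on unbounded encoder buffers. It is
designed for stability, and we do not claim that it minimizes $J$.

\section{Stability Condition of the Control System}
We first treat general variable-length policies. Fixed-length policies then
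follow by taking a menu with one format.

\subsection{Variable-Length Packet Transmission Policy}
Let $\mathbf p=(p_1,\dots,p_N)$ be a probability vector and let
$\mathbf s\in\prod_j[1,n_j]$. Put
\[
\mu(\mathbf p,\mathbf s)=\sum_jp_j\frac{\Lambda_j(s_j)}{s_j}.
\]
For each format $a$, define the matrix $\mathbf G_a(\mathbf p,\mathbf s)$,
indexed by $\mathbb H$, with $(h,h')$ entry
\begin{equation}\label{G}
2^{2l_a\mu(\mathbf p,\mathbf s)}\sum_{\boldsymbol\gamma}
P_a(\boldsymbol\gamma,h'|h)\,2^{-2\sum_j\gamma_jb_{a,j}p_j/s_j},
\end{equation}
where $0\cdot\infty=0$. For a map $\pi:\mathbb H\to\mathbb A$, let
$\mathbf G_\pi$ be the matrix whose row $h$ is row $h$ of $\mathbf G_{\pi(h)}$.

\begin{theorem}[Variable-length scenario]\label{main}\normalfont
Under Assumption~\ref{rec}, the WNCS of Section~\ref{model} is stabilizable iff
\begin{equation}\label{cond}
\inf_{\pi}\rho\big(\mathbf G_\pi(\mathbf p,\mathbf s)\big)<1
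\quad\text{for every }(\mathbf p,\mathbf s).
\end{equation}
More precisely, the following holds for every initial channel state.

(i) If \eqref{cond} holds, then even without Assumption~\ref{rec} a deterministic
policy achieves $\sup_t\sum_j\E|\mathbf x^j_t|^2<\infty$. It uses finitely many
formats and a bounded number of bits per packet, and selects formats from
acknowledgments and channel states alone.

(ii) If \eqref{cond} fails, then $\sum_j\E|\mathbf x^j_t|^2\to\infty$ under every
policy.
\end{theorem}

\begin{proof}[Proof of sufficiency]
We construct a schedule to which Lemma~\ref{reduce} applies.

\emph{Step 1: finitely many rules suffice.}
Let $\Theta=\{\boldsymbol\theta\ge\mathbf0:\sum_id_i\theta_i=1\}$. For
$\boldsymbol\theta\in\Theta$, set
\[
\theta^*_j=\max_{i\in\mathbb I_j}\theta_i,\qquad
p_j=\sum_{i\in\mathbb I_j}d_i\theta_i,\qquad s_j=p_j/\theta^*_j,
\]
with $s_j=1$ if $p_j=0$. Then $1\le s_j\le n_j$ and $p_j/s_j=\theta_j^*$. If
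$p_j>0$, the numbers $\theta_i/\theta^*_j$, $i\in\mathbb I_j$, lie in $[0,1]$ and
sum to $s_j$ when counted with multiplicities $d_i$. A weighted sum of the
$\alpha_i$ with such weights is largest when the weight goes to the largest
$\alpha_i$ first. Thus
$\sum_{i\in\mathbb I_j}d_i\theta_i\alpha_i\le\theta^*_j\Lambda_j(s_j)$, and so
\begin{equation}\label{knap}
\sum_id_i\theta_i\alpha_i\le\mu(\mathbf p,\mathbf s).
\end{equation}

Choose $\pi$ with $\rho(\mathbf G_\pi(\mathbf p,\mathbf s))<1$ and let
$\mathbf v=\sum_{m\ge0}\mathbf G_\pi^m\mathbf1$. Then $\mathbf v\ge\mathbf1$ and
$\mathbf G_\pi\mathbf v<\mathbf v$ entrywise. For parameters $\epsilon$ and $b$,
write $r_i=\alpha_i+\epsilon$, $\bar b_{a,j}=\min\{b_{a,j},b\}$, and
\[
W_a(\boldsymbol\gamma)=l_a\Big(\epsilon+\sum_id_i\theta_ir_i\Big)
-\sum_j\gamma_j\bar b_{a,j}\theta^*_j .
\]
By \eqref{knap}, the inequalities
\begin{equation}\label{drift}
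\sum_{\boldsymbol\gamma,h'}P_{\pi(h)}(\boldsymbol\gamma,h'|h)\,
2^{2W_{\pi(h)}(\boldsymbol\gamma)}v(h')<v(h),\quad h\in\mathbb H,
\end{equation}
hold for $\epsilon=0$ and $b=\infty$. They are strict and finite in number, so
they also hold for some $\epsilon>0$ and some positive integer $b$. With these
values fixed, the left sides are continuous in $\boldsymbol\theta$. Hence
\eqref{drift} holds on a neighborhood of $\boldsymbol\theta$.

Cover the compact set $\Theta$ by finitely many such neighborhoods, and take the
smallest $\epsilon$ and the largest $b$. We obtain common values $\epsilon,b$ and
finitely many pairs $(\pi,\mathbf v)$ such that each $\boldsymbol\theta\in\Theta$
satisfies \eqref{drift} with one of them. Let $L$ be the largest length used by
these pairs, and let $V$ be the largest ratio $v(h)/v(h')$. Fix an integer $T>L$
with $V2^{-2\epsilon(T-L)}\le1/8$, and put
\[
D=(T+L)\max\{b,\max_id_ir_i\},\qquad \eta=1/(2D^2).
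\]

\emph{Step 2: the schedule.}
Encode block $i$ with parameter $r_i$. Define
\[
f(\mathbf q)=\frac1\eta\log\sum_id_i2^{\eta q_i/d_i},\qquad
\theta_i(\mathbf q)=2^{\eta(q_i/d_i-f(\mathbf q))}.
\]
Then $\boldsymbol\theta(\mathbf q)\in\Theta$ and $f(\mathbf q)\ge\max_iq_i/d_i$.

Epoch $m\ge0$ starts at the first packet boundary $t_m\ge mT$. Thus
$t_m<mT+L$, and each epoch lasts between $T-L$ and $T+L$ slots. At time $t_m$,
compute $\boldsymbol\theta=\boldsymbol\theta(\mathbf q(t_m))$ and select a pair
$(\pi,\mathbf v)$ satisfying \eqref{drift}. For each plant, select a block
$i(j)\in\mathbb I_j$ with $\theta_{i(j)}=\theta^*_j$. Throughout the epoch, packet
$k$ uses the format $a_k=\pi(h_k)$. Its payload for plant $j$ consists of the
next $\min\{\bar b_{a_k,j},\lfloor q_{i(j)}(\tau_k)\rfloor\}$ bits of stream
$i(j)$.

\emph{Step 3: contraction over an epoch.}
Condition on the channel outcomes before $t_m$, and write
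$\mathbf q=\mathbf q(t_m)$ and $\mathbf q'=\mathbf q(t_{m+1})$. Let
$\boldsymbol\Delta$ be the change in backlog that would occur if every delivered
payload for plant $j$ removed the full $\bar b_{a_k,j}$ bits from queue $i(j)$.
Summing over the packets of the epoch,
\[
\sum_kW_{a_k}(\boldsymbol\gamma_k)
=\boldsymbol\theta^\top\boldsymbol\Delta+\epsilon(t_{m+1}-t_m).
\]
By \eqref{drift}, the running product of the factors
$2^{2W_{a_k}(\boldsymbol\gamma_k)}$, multiplied by $v$ at the current channel
state, is a supermartingale. The epoch contains at most $T+L$ packets, so
optional stopping gives
\begin{equation}\label{eighth}
\E\,2^{2\boldsymbol\theta^\top\boldsymbol\Delta}
\le V2^{-2\epsilon(T-L)}\le1/8 .
\end{equation}

The actual change is $\mathbf q'-\mathbf q=\boldsymbol\Delta+\mathbf U$, where
$U_i$ counts unused service. We have $|q'_i-q_i|\le D$ and $0\le U_i\le D$. If
$q_i\ge D$, queue $i$ holds at least $b$ bits at each packet start in the epoch,
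and so $U_i=0$. If $q_i<D$, then $\theta_i\le2^{\eta(D-f(\mathbf q))}$. Therefore
there is a constant $f_0$ such that
\begin{equation}\label{waste}
\boldsymbol\theta^\top\mathbf U\le ID\,2^{\eta(D-f(\mathbf q))}\le1/2
\quad\text{if }f(\mathbf q)\ge f_0 .
\end{equation}

Hoeffding's lemma~\cite{Hoeffding} states that
$\ln\E e^{\lambda X}\le\lambda\E X+\lambda^2D^2/2$ when $|X|\le D$. Apply it with
$\lambda=\eta\ln2$ to the values $(q_i'-q_i)/d_i$, taken with probabilities
$d_i\theta_i$. This yields
\begin{align}
f(\mathbf q')-f(\mathbf q)
&=\frac1\eta\log\sum_id_i\theta_i2^{\eta(q_i'-q_i)/d_i}\notag\\
&\le\boldsymbol\theta^\top(\boldsymbol\Delta+\mathbf U)+1/2 .\label{smooth}
\end{align}
If $f(\mathbf q)\ge f_0$, then \eqref{eighth}--\eqref{smooth} give
$\E\,2^{2f(\mathbf q')}\le\frac122^{2f(\mathbf q)}$. Otherwise
$f(\mathbf q')\le f_0+D$. In both cases,
\[
\E\,2^{2f(\mathbf q')}\le\tfrac12\,2^{2f(\mathbf q)}+2^{2(f_0+D)} .
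\]
It follows that $\sup_m\E\,2^{2f(\mathbf q(t_m))}<\infty$. For $m\ge1$ and
$mT\le t<(m+1)T$, we have $t_{m-1}\le t$ and
$q_i(t)\le q_i(t_{m-1})+2Td_ir_i$. The backlogs are bounded for $t<T$. Hence
$\sup_t\E\,2^{2q_i(t)/d_i}<\infty$, and Lemma~\ref{reduce} proves (i).
\end{proof}

\begin{proof}[Proof of necessity]
Fix $(\mathbf p,\mathbf s)$ at which \eqref{cond} fails, and omit it from the
notation.

\emph{Step 1: a vector that no format contracts.}
We claim that some $\mathbf v\ge\mathbf0$ with $\max_hv(h)=1$ satisfies
\begin{equation}\label{sub}
\mathbf G_a\mathbf v\ge\mathbf v\quad\text{for all }a\in\mathbb A .
\end{equation}
Define $\mathcal T\mathbf z=\inf_a\mathbf G_a\mathbf z$ entrywise for
$\mathbf z\ge\mathbf0$. This map is monotone and positively homogeneous. The
sequence $\mathbf z_0=\mathbf0$,
$\mathbf z_{m+1}=\mathbf1+\mathcal T\mathbf z_m$ is nondecreasing.

Suppose it has a finite limit $\mathbf z\ge\mathbf1$. For each $\delta\in(0,1)$,
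eventually $\mathbf z_m\ge(1-\delta)\mathbf z$, and so
$\mathbf z\ge\mathbf1+(1-\delta)\mathcal T\mathbf z$. Thus
$\mathbf z\ge\mathbf1+\mathcal T\mathbf z$. Choosing in each row a format within
$1/2$ of the infimum gives $\mathbf G_\pi\mathbf z<\mathbf z$. Then
$\rho(\mathbf G_\pi)<1$, a contradiction.

Hence $\|\mathbf z_m\|_\infty\to\infty$. For every $a$, we have
$\mathbf z_m\le\mathbf z_{m+1}\le\mathbf1+\mathbf G_a\mathbf z_m$. Any limit
point of $\mathbf z_m/\|\mathbf z_m\|_\infty$ therefore satisfies \eqref{sub}.

\emph{Step 2: weights on the subsystems.}
Let $\mathbb D_j$ be the set of cumulative dimensions of the unstable blocks of
plant $j$. For $d\in\mathbb D_j$, let $\mathbf y^{j,d}_t$ consist of the first
$d$ coordinates of $\boldsymbol\xi^j_t$ in the basis of Section~\ref{queue}. It
follows a linear recursion with nondegenerate Gaussian noise, whose matrix has
absolute determinant $2^{\Lambda_j(d)}\ge1$.

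If $s_j\le\min\mathbb D_j$, put weight $\omega_{j,d}=p_j$ on
$d=\min\mathbb D_j$. Otherwise write $s_j=(1-\phi)d+\phi d'$ with consecutive
$d,d'\in\mathbb D_j$ and $\phi\in[0,1]$, and put
\[
\omega_{j,d}=p_j(1-\phi)d/s_j,\qquad \omega_{j,d'}=p_j\phi d'/s_j .
\]
All other weights are zero. The function $\Lambda_j$ is affine between
consecutive points of $\{0\}\cup\mathbb D_j$. Thus in both cases
\begin{equation}\label{weights}
\begin{gathered}
\sum_{j,d}\omega_{j,d}=1,\qquad
\sum_{j,d}\omega_{j,d}\frac{\Lambda_j(d)}d=\mu,\\
\sum_d\frac{\omega_{j,d}}d\le\frac{p_j}{s_j}.
\end{gathered}
\end{equation}
Products below range over the pairs $(j,d)$ of positive weight.

\emph{Step 3: the effect of one packet.}
For a $d$-dimensional vector $\mathbf y$, let
$\N(\mathbf y|\F)=2^{2\mathsf H/d}/(2\pi e)$. Here $\mathsf H$ is the
differential entropy of its conditional law given the realized value of $\F$.
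We set $\N=0$ if that law has no density. We use two standard
facts~\cite{Cover}. The entropy power is at most $1/d$ times the trace of the
covariance, and it is superadditive for sums of independent vectors.

Fix any policy. Given $\F_k$, the disturbance sequences of different plants are
independent. This is true for $k=0$. Passing to $\F_{k+1}$ preserves it, because
we condition only on an independent channel outcome and on payloads that each
depend on the disturbances of one plant. Also, given $\F_{k+1}$, the disturbances
at times $t\ge\tau_k$ keep their original law and are independent of the earlier
ones, since no payload in $\F_{k+1}$ depends on them. In particular, the law of
$\mathbf y^{j,d}_{\tau_k}$ given $\F_k$ is a convolution with a nondegenerate
Gaussian law. It has finite second moments almost surely, so its entropy is
finite. Define
\[
Z_k=\prod_{j,d}\N(\mathbf y^{j,d}_{\tau_k}|\F_k)^{\omega_{j,d}},\quad
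Z_k^+=\prod_{j,d}\N(\mathbf y^{j,d}_{\tau_k}|\F_{k+1})^{\omega_{j,d}}.
\]

Given $\F_k$ and the outcome, only the payload of plant $j$ can change the
conditional law of $\mathbf y^{j,d}_{\tau_k}$. It lowers the entropy by at most
$\gamma_{k,j}b_{a_k,j}$ on average. Jensen's inequality and \eqref{weights} give
\begin{equation}\label{info}
\E[Z_k^+|\F_k,\boldsymbol\gamma_k,h_{k+1}]
\ge Z_k\,2^{-2\sum_j\gamma_{k,j}b_{a_k,j}p_j/s_j}.
\end{equation}
If the sum in the exponent is infinite, \eqref{info} is trivial.

Let $\sigma>0$ be the least entropy power of the one-step noises of the
$\mathbf y^{j,d}$. Superadditivity of the entropy power gives
\[
\N(\mathbf y^{j,d}_{\tau_{k+1}}|\F_{k+1})\ge
2^{2l_{a_k}\Lambda_j(d)/d}\N(\mathbf y^{j,d}_{\tau_k}|\F_{k+1})+\sigma .
\]
Weighted geometric means are also superadditive, by H\"older's inequality. Hence
$Z_{k+1}\ge2^{2l_{a_k}\mu}Z_k^++\sigma$. Combining this with \eqref{G},
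\eqref{sub} and \eqref{info},
\begin{equation}\label{subm}
\E[Z_{k+1}v(h_{k+1})|\F_k]\ge Z_kv(h_k)+\sigma\E[v(h_{k+1})|\F_k].
\end{equation}

\emph{Step 4: deterministic times.}
Fix $t$ and let $\kappa=\kappa(t)$ satisfy $\tau_\kappa\le t<\tau_{\kappa+1}$.
Since $\tau_{k+1}$ is determined by $\F_k$, the index $\kappa$ is a stopping
time, and $\kappa\le t$. Put $Y_k=Z_{k\wedge\kappa}v(h_{k\wedge\kappa})\ge0$. By
\eqref{subm},
\[
\E Y_{k+1}\ge\E Y_k+\sigma\E\big[v(h_{k+1})1_{\{\kappa>k\}}\big].
\]
Iterating and using $v\le1$, we get
\begin{equation}\label{diverge}
\E Z_{\kappa(t)}\ge\sigma\,\E\sum_{k=1}^{\kappa(t)}v(h_k).
\end{equation}
All lengths are finite, so $\kappa(t)\uparrow\infty$. By Assumption~\ref{rec} and
monotone convergence, the right side of \eqref{diverge} tends to infinity.

On the event $\kappa(t)=k$, the vector $\mathbf y^{j,d}_t$ is a fixed linear image
of $\mathbf x^j_t$ plus a vector determined by $\F_k$. Since $\Lambda_j(d)\ge0$,
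the two facts above give
\[
\N(\mathbf y^{j,d}_{\tau_k}|\F_k)\le\N(\mathbf y^{j,d}_t|\F_k)
\le C\,\E\big[|\mathbf x^j_t|^2\big|\F_k\big].
\]
Therefore $\E Z_{\kappa(t)}\le C\sum_j\E|\mathbf x^j_t|^2$, which proves (ii).
\end{proof}

\begin{remark}\normalfont
The map $\pi$ in \eqref{cond} may depend on $(\mathbf p,\mathbf s)$. In the
schedule, $p_j$ measures the urgency of plant $j$, and $s_j$ is the effective
number of its modes that are urgent at once. Both change with the backlogs, and
the format changes with them.
\end{remark}

\subsection{Static Channels and Unquantized Packets}
For one plant on a static channel, drop the index $j$ and let $g_a$ be the error
probability of format $a$. Define
\begin{align}
\psi_a(s)&=2^{2l_a\Lambda(s)/s}\big[g_a+(1-g_a)2^{-2b_a/s}\big],\label{psi}\\
\R_a(s)&=-\frac{s}{2l_a}\log\big[g_a+(1-g_a)2^{-2b_a/s}\big].\label{rate}
\end{align}
We call $\R_a(s)\in[0,\infty]$ the effective rate of $a$ in dimension $s$.

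\begin{corollary}[One plant, static channel]\label{static}\normalfont
The plant is stabilizable iff
\begin{equation}\label{one}
\Lambda(s)<\sup_{a\in\mathbb A}\R_a(s)\quad\text{for every real }s\in[1,n].
\end{equation}
\end{corollary}
\begin{proof}
Here $\mathbf G_a$ is the number $\psi_a(s)$, and $\psi_a(s)<1$ iff
$\Lambda(s)<\R_a(s)$.
\end{proof}

\begin{remark}\label{convex}\normalfont
Between consecutive integers $s$, the function $\log\psi_a$ is convex in $1/s$.
For a single format it is therefore enough to test integer dimensions. These
tests are volume inequalities of the kind known to be necessary
from~\cite{Minero}, and for $n=1$ the test is that of~\cite[Lemma~1]{LiuRate}.
The minimum over several formats need not be convex. This is why non-integer
dimensions enter.
\end{remark}

Now return to $N$ plants and a fading channel. Let $\mathbf D^j_a$ have $(h,h')$
entry
\[
\rho^{2l_a}(\mathbf A_j)\sum_{\boldsymbol\gamma:\,\gamma_jb_{a,j}=0}
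P_a(\boldsymbol\gamma,h'|h),
\]
and form $\mathbf D^j_\pi$ row by row as before.

\begin{corollary}[Unquantized packets]\label{ideal}\normalfont
Suppose Assumption~\ref{rec} holds and every $b_{a,j}$ is $0$ or $\infty$. The
WNCS is stabilizable iff $\inf_\pi\rho(\mathbf D^j_\pi)<1$ for each $j$.
\end{corollary}
\begin{proof}
If $p_j=1$ and $s_j=1$, then $\mathbf G_a=\mathbf D^j_a$, which gives necessity.
For general $(\mathbf p,\mathbf s)$, choose $j$ to maximize $\rho(\mathbf A_j)$
subject to $p_j>0$. Then $\mu\le\log\rho(\mathbf A_j)$, and all terms of
\eqref{G} with $\gamma_jb_{a,j}=\infty$ vanish. Hence
$\mathbf G_a\le\mathbf D^j_a$ entrywise for all $a$, and \eqref{cond} follows.
\end{proof}

\begin{remark}\normalfont
Consider a static time-division channel on which an unquantized packet of length
$l$ for plant $j$ is lost with probability $g_j(l)$. Corollary~\ref{ideal} reads
\[
\max_j\ \inf_l\ g_j(l)\rho^{2l}(\mathbf A_j)<1 .
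\]
So sharing the channel costs nothing in stabilizability. For $N=1$ this is
\eqref{old}, now necessary for all policies of Section~\ref{model}. For unit
lengths and Markov links common to all plants, the corollary gives the criterion
of~\cite{LiuMulti} with its infimum over matrix products restricted to one
factor.
\end{remark}

\subsection{Comparison with Fixed-Length Packet Transmission}
Consider one plant with $\rho(\mathbf A)>1$ on a static channel. Let
$c_{\rm var}$ be the supremum of all $c>0$ such that the menu stabilizes a plant
with growth function $c\Lambda$, with $\sup\emptyset=0$. Define $c_{\rm fix}$ in
the same way, but allow only one format, chosen freely from the menu. The
allocation of bits among modes may be adaptive in both cases. For a sampled
continuous-time plant, $c$ is the factor by which the slot duration is stretched.

\begin{theorem}[Gain of adaptation]\label{gain}\normalfont
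For one plant with $n$ unstable eigenvalues and $\rho(\mathbf A)>1$ on a static
channel, the following hold.

(i) For every menu,
\begin{equation}
c_{\rm fix}\le c_{\rm var}\le\frac{1+\sqrt n}{2}\,c_{\rm fix}.
\end{equation}

(ii) Let $n\ge2$, $\delta\in(0,1)$ and $M\in\mathbb N$. There are a plant and a
finite menu that stabilizes it, with one common payload and error probability
decreasing in the length, such that
\[
c_{\rm var}\ge(1-\delta)\frac{1+\sqrt n}{2}\,c_{\rm fix}>0
\]
and no submenu with fewer than $M$ lengths stabilizes the plant.

(iii) Let $n\ge2$ and let $\mathbb S\subset[1,n]$ be finite and nonempty. There
are a plant and a finite menu that satisfy the inequality in \eqref{one} for all
$s\in\mathbb S$, although the plant is not stabilizable.
\end{theorem}
\begin{proof}
(i) The first inequality is immediate, and so is the second when $n=1$, by
Corollary~\ref{static}. Let $n\ge2$. With $X=2^{-\gamma b_a}\in[0,1]$, we have
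$\R_a(s)=-l_a^{-1}\log(\E X^{2/s})^{s/2}$. Power means increase with their order,
so $\R_a(s)$ is nondecreasing in $s$. Also $\E X^{2/s}$ is nondecreasing in $s$,
so $\R_a(s)/s$ is nonincreasing.

Suppose $c\Lambda$ is stabilizable. Put $u=\Lambda(n)/\Lambda(1)\in[1,n]$, and
choose $a$ with $\R_a(u)>c\Lambda(u)$. For every $s\in[1,n]$,
\begin{align*}
\R_a(s)&>c\Lambda(u)\min\{1,s/u\},\\
\Lambda(s)&\le u\Lambda(1)\min\{1,s/u\}.
\end{align*}
Concavity of $\Lambda$ on $[1,n]$ gives
\[
\frac{\Lambda(u)}{u\Lambda(1)}\ge\frac1u\Big(1+\frac{(u-1)^2}{n-1}\Big)
=\frac{u+n/u-2}{n-1}\ge\frac2{1+\sqrt n}.
\]
Thus $\R_a(s)>2c\Lambda(s)/(1+\sqrt n)$ for all $s$. By Corollary~\ref{static},
$c_{\rm fix}\ge2c/(1+\sqrt n)$.

(ii) Let $\Lambda_0(s)=(s+\sqrt n)/(1+\sqrt n)$ on $[1,n]$. It is the growth
function of a diagonal plant with $\log|\lambda_1|=1$ and
$\log|\lambda_i|=1/(1+\sqrt n)$ for $i\ge2$. We take $\mathbf B=\mathbf I$. For a
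positive integer $b$ and each $z\in[1,n]$, define a format with payload $b$ and
\[
l_z=\lceil b/\Lambda_0(z)\rceil,\qquad g_z=2^{-2b/z}.
\]
The bracket in \eqref{rate} lies between $\max\{2^{-2b/z},2^{-2b/s}\}$ and twice
that number. Hence, uniformly in $z$ and $s$ as $b\to\infty$,
\begin{equation}\label{chi}
\chi(z,s)-o(1)\le\frac{\R_z(s)}{\Lambda_0(s)}\le\chi(z,s),
\end{equation}
where $\chi(z,s)=\Lambda_0(z)\min\{1,s/z\}/\Lambda_0(s)$.

The function $\chi$ is continuous on $[1,n]^2$. It equals $1$ when $z=s$ and is
smaller otherwise, because $\Lambda_0(s)$ strictly increases and $\Lambda_0(s)/s$
strictly decreases. By compactness, choose $\epsilon\in(0,\delta)$ such that
\begin{equation}\label{near}
\chi(z,s)\ge1-\epsilon\ \Longrightarrow\ |z-s|<\frac{n-1}{2M}.
\end{equation}
Choose a finite $\mathbb Z_0\subset[1,n]$ with
$\max_{z\in\mathbb Z_0}\chi(z,s)>1-\epsilon/2$ for all $s$. Then choose $b$ so
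large that the error in \eqref{chi} is below $\epsilon/2$ and the lengths $l_z$,
$z\in\mathbb Z_0$, are distinct. In this menu, longer packets have smaller error
probabilities.

Take the plant with $\Lambda=(1-\epsilon)\Lambda_0$. It satisfies \eqref{one}, so
$c_{\rm var}\ge1$, and $c_{\rm fix}>0$ by (i). By \eqref{chi} and \eqref{near},
each format satisfies $\R_z(s)>\Lambda(s)$ only within an interval of length
$(n-1)/M$. Fewer than $M$ formats cannot cover $[1,n]$. Finally, treating
$z\ge\sqrt n$ and $z\le\sqrt n$ separately,
\begin{align*}
\min\{\chi(z,1),\chi(z,n)\}
&=\frac{\Lambda_0(z)}{\max\{z,\sqrt n\}}\\
&\le\frac{\Lambda_0(\sqrt n)}{\sqrt n}=\frac2{1+\sqrt n}.
\end{align*}
Therefore $c_{\rm fix}\le2/[(1-\epsilon)(1+\sqrt n)]$, as required.

(iii) Use the formats above with $z\in\mathbb S$. Pick
$s_0\in[1,n]\setminus\mathbb S$ and $\epsilon>0$ with $\chi(z,s_0)<1-\epsilon$
for all $z\in\mathbb S$. Let $\Lambda=(1-\epsilon)\Lambda_0$. For large $b$,
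\eqref{chi} shows that \eqref{one} holds on $\mathbb S$ and fails at $s_0$.
\end{proof}

\begin{remark}\normalfont
By Corollary~\ref{ideal}, the gain is $1$ for unquantized packets, and by
Theorem~\ref{gain} it is $1$ for a single unstable mode. On a static channel,
adaptation can enlarge the stability region of a plant only when a finite payload
must be shared by at least two modes. One urgent mode calls for reliability,
while many urgent modes call for throughput.
\end{remark}

\section{Numerical Results}
Both examples have one plant, $\mathbf B=\mathbf R=\mathbf Q=\mathbf I$, a static
channel, and formats indexed by their length. The numbers are rounded values of
\eqref{psi}.

First take the error function $g(l)=0.8\times0.5^{l-1}$ used in~\cite{Huang}, a
payload of $4$ bits, and $\mathbf A=\mathrm{diag}(4/3,\,1.18)$. For $l=1,2,3,4$,
the values of $\psi_l(1)$ are $1.42$, $1.27$, $1.14$ and $1.03$. Also
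$\psi_5(2)=1.05$ and $\psi_6(2)=1.30$, while
$\psi_l(2)\ge(\det\mathbf A)^l/16>1$ for $l\ge7$. Thus no fixed length stabilizes
the plant, although $l=5$ passes the unquantized test. On the other hand,
\begin{align*}
\psi_5(1)&=0.95,&\psi_5(4/3)&=0.85,\\
\psi_4(4/3)&=0.89,&\psi_4(2)&=0.96 .
\end{align*}
By Remark~\ref{convex}, length $5$ covers $s\in[1,4/3]$ and length $4$ covers
$s\in[4/3,2]$. Switching between these two lengths stabilizes the plant.

\begin{table}[t]
\centering
\caption{Values of $\psi_l(s)$ in the second example}
\label{tab}
\begin{tabular}{c|ccccc}
$1/s$ & $1$ & $0.88$ & $0.75$ & $0.7$ & $0.5$\\ \hline
$l=4$ & $4.00$ & $2.06$ & $1.02$ & $0.80$ & $0.75$\\
$l=5$ & $2.02$ & $0.93$ & $0.60$ & $0.69$ & $4.06$\\
$l=6$ & $0.75$ & $0.99$ & $2.89$ & $4.64$ & $32.01$
\end{tabular}
\end{table}

Next take $\mathbf A=\mathrm{diag}(4,2)$, a payload of $13$ bits, and lengths
$4,5,6$ with error probabilities $2^{-14},2^{-19},2^{-25}$. By Table~\ref{tab}
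and Remark~\ref{convex}, these lengths cover the ranges $[0.5,0.7]$,
$[0.7,0.88]$ and $[0.88,1]$ of $1/s$, respectively. The plant is therefore
stabilizable. The columns $0.5$, $0.75$ and $1$ show that each of the three
lengths is needed. In particular, the menu $\{4,6\}$ passes both integer tests,
yet it fails at $s=4/3$ and admits no stabilizing policy.

\section{Conclusions}
We have obtained the exact mean-square stability condition for fully measured
linear Gaussian plants that share a recurrent finite-state channel, with adaptive
packet formats and public feedback. For one plant on a static channel, it
compares volume growth with the best effective rate in every real dimension. The
resulting gain over a fixed format is at most $(1+\sqrt n)/2$, and this bound is
sharp. Hidden channel states, unreliable acknowledgments and the minimum cost
inside the stability region remain outside our analysis.

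\end{document}
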